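# The Limits of Limited Probing: A Threshold for Nonadaptive Linkage Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many evaluations are needed to find all epistatically linked sets of $j$ loci in a black box function from $L$-bit strings to the reals. The function has epistasis bounded by $k$ and need not be sparse. Values are exact, and $j$, $k$ and the success probability are fixed. The probing algorithm of Heckendorn and Wright uses $O(L^j\log L)$ evaluations, all of which can be chosen in advance. We show that, for such nonadaptive algorithms, this is optimal if and only if $k\ge j+3$. For $k\ge j+3$ we prove a matching lower bound, including the factor $2^k$. For $k\le j+2$ we construct a nonadaptive algorithm that uses $L^j2^{O(\log^*L)}$ evaluations.

## 1 Introduction

A search algorithm on binary strings can choose better moves if it knows which positions interact. Often it needs only low-order information, such as which pairs of loci are linked, and this can be much cheaper to obtain than the function itself. A function with $k$-bounded epistasis can have on the order of $L^k$ Walsh coefficients. Yet Heckendorn and Wright (2004) find all of its linked sets of size $j$ with $O(2^kL^j\log L)$ evaluations, by probing each candidate set against many random backgrounds.

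This paper asks whether the logarithm is a cost of probing or a cost of the problem. A general algorithm need not test sets one at a time, and each evaluation gives it a real number, so counting bits does not settle the matter. For algorithms that fix their strings in advance, the answer depends on $k-j$:

| Epistasis bound | Evaluations needed |
|---|---|
| $k=j$ | $\Theta(L^j)$ |
| $k=j+1$ or $k=j+2$ | between $\Omega(L^j)$ and $L^j2^{O(\log^*L)}$ |
| $k\ge j+3$ | $\Theta(L^j\log L)$ |

These are worst-case bounds over all $k$-bounded functions, with exact values and with $j$, $k$ and the success probability fixed. The main results are the lower bound in the last row (Theorem 4) and the upper bound in the middle row (Theorem 11). For the ordinary linkage graph, $j=2$, the logarithm becomes necessary exactly at $k=5$. We also show that an adaptive algorithm can always avoid it.

## 2 Background

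Consider $f(x)=x_0x_1x_2$. Loci 0 and 1 are linked, but perturbing them reveals this only if the background has $x_2=1$. A random background misses the link half of the time. To catch polynomially many such links by independent trials, one needs logarithmically many trials for each.

Munetomo and Goldberg (1999) used perturbations to detect linked pairs. Heckendorn and Wright (2004) extended the method to every order. Their Theorems 8 and 9 bound the number of trials for arbitrary $k$-bounded functions.

Later work has concentrated on sparse functions. Streeter (2004) optimizes additively separable functions with $O(2^kL\log L)$ adaptive evaluations. For constant $k$ and $s$ nonzero Walsh coefficients, Choi et al. (2008) find the whole function with $O(s\log L)$ adaptive evaluations, and Bshouty and Mazzawi (2010) show that $O(s\log L/\log s)$ nonadaptive evaluations suffice. Choi et al. (2009) give a lower bound of the latter form for finding the entire linkage hypergraph. When $s$ is a power of $L$, that bound has no logarithmic factor. When $f$ is dense, learning it costs on the order of $L^k$ evaluations. So these results do not decide whether order-$j$ probing is optimal, and to our knowledge it has remained the best nonadaptive method for general $k$-bounded functions with $k>j$.

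Several of our tools are borrowed. The lower bound uses the averaging principle of Yao (1977) and Bézout's inequality. It gains its factor $2^k$ by hiding the function in a random subcube, as in (Bshouty and Costa, 2017). The upper bound uses the Cauchy–Vandermonde matrices of coded batch computation (Jia and Jafar, 2019) and digit splitting in the manner of Karatsuba and Ofman (1962). It also uses two matrix recursions, Sylvester's doubling and that of Huang (2019).

## 3 Notation

A **mask** is a set of loci, and its **order** is its size. A mask is identified with its indicator string. Brackets $[\,\cdot\,]$ denote the indicator of a condition. Logarithms are base 2 unless written $\ln$, and $\log^*$ is the iterated logarithm. A vector or matrix is **ternary** if its entries lie in $\{-1,0,1\}$.

Every $f:\{0,1\}^L\to\mathbb R$ has a Walsh expansion $f=\sum_Sw_S\psi_S$, where $\psi_S(x)=\prod_{i\in S}(-1)^{x_i}$. It is **$k$-bounded** if $w_S=0$ whenever $|S|>k$. Equivalently, it is a polynomial of degree at most $k$ in the bits.

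The **probe** of $S$ at a **background** $c$, a string that is zero on $S$, is

$$P(f,S,c)=2^{-|S|}\sum_{A\subseteq S}(-1)^{|A|}f(A\oplus c)=\sum_{T\supseteq S}w_T\psi_T(c).$$

The second equality is Theorem 3 of (Heckendorn and Wright, 2004). A nonempty mask $S$ is a **hyperedge** if $P(f,S,\cdot)$ is not identically zero. Two facts follow from the formula:

- If $f$ is $k$-bounded, then $P(f,S,\cdot)$ is a $(k-|S|)$-bounded function of the loci outside $S$.
- For $i\notin S$, the mask $S\cup\{i\}$ is a hyperedge if and only if $P(f,S,\cdot)$ depends on $i$.

Throughout, $1\le j\le k$ and $0<\delta<1$ are fixed and $L\to\infty$. A randomized algorithm **detects order-$j$ linkage with probability $\delta$** if, for every $k$-bounded $f$, it outputs exactly the order-$j$ hyperedges with probability at least $\delta$. Its **cost** is its worst-case number of evaluations. Values are exact and other computation is free. The algorithm is **nonadaptive** if the strings it evaluates depend only on its random choices.

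Probing fits this model. A nonzero $d$-bounded function is nonzero on at least a fraction $2^{-d}$ of all strings, as one sees by fixing the bits outside a monomial of largest degree. Take a population of $\lceil2^{k-j}\ln(\binom Lj/(1-\delta))\rceil$ random strings, and evaluate every string within distance $j$ of a member. This gives every order-$j$ probe against each member. By the union bound, it detects order-$j$ linkage with probability $\delta$ at cost

$$(j\ln2+o(1))\,2^{k-j}\binom Lj\log L.\tag{1}$$

If $k=j$, the probes are constant and a population of one suffices.

## 4 Collisions Between Loci

A list of $r$ backgrounds sorts the loci into at most $2^r$ classes, according to their bit patterns. This section proves a version of that statement in which the backgrounds are replaced by $r$ arbitrary linear measurements.

**Lemma 1** *(Critical Values) A polynomial of degree at most 3 on $\mathbb R^r$ takes at most $2^r$ values on the set where its gradient vanishes.*

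**Proof:** The case $r=0$ is trivial. By Bézout's inequality (Heintz, 1983), the common zero set in $\mathbb C^r$ of $r$ polynomials of degree at most 2 has at most $2^r$ irreducible components. Apply this to the partial derivatives. The smooth points of a component form a connected manifold that is dense in the component. The differential of the polynomial vanishes there, so the polynomial is constant on the component. □

Let $\mathcal P_d$ be the space of $d$-bounded functions of $y\in\{0,1\}^n$, and let $\sigma_a(y)=(-1)^{y_a}$.

**Lemma 2** *(Collision) Let $I\subseteq\mathcal P_1$ and $I'\subseteq\mathcal P_3$ be subspaces such that $hq\in I'$ for all $h\in I$ and $q\in\mathcal P_2$. Let $r=\dim(\mathcal P_1/I)$. Then $\sigma_1,\dots,\sigma_n$ lie in at most $2^r$ cosets of $I'$.*

**Proof:** A real vector space is not a finite union of proper subspaces. Hence there is a linear functional $\phi$ on $\mathcal P_3$ that vanishes on $I'$ and is nonzero on every difference $\sigma_a-\sigma_b$ outside $I'$. For $p\in\mathcal P_1$ define

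$$F(p)=\phi(3p-p^3).$$

If $h\in I$, then

$$F(p+h)-F(p)=\phi\big(h\,(3-3p^2-3ph-h^2)\big)=0.$$

So $F$ is a polynomial of degree at most 3 on $\mathcal P_1/I\cong\mathbb R^r$. Its derivative at $p$ in any direction $h\in\mathcal P_1$ is $3\phi(h(1-p^2))$. Since $\sigma_a^2=1$, every $\sigma_a$ is a critical point, with $F(\sigma_a)=2\phi(\sigma_a)$. By Lemma 1 the numbers $\phi(\sigma_a)$ take at most $2^r$ values. By the choice of $\phi$, equal values mean equal cosets. □

**A small example:** The lemma fails one degree lower. For $g\in\mathcal P_2$, there is a unique quadratic form $q$ that agrees with $g-g(0)$ on binary strings. It is obtained by replacing each linear term $y_a$ with $y_a^2$. Put $v=(1,2,\dots,n)$ and $\phi(g)=q(v)$. Let $I$ consist of the linear forms in $y$ that vanish at both $v$ and $(1,4,\dots,n^2)$. Then $I$ has codimension at most 3 in $\mathcal P_1$, and $\phi$ vanishes on $I\cdot\mathcal P_1$. Yet the values $\phi(\sigma_a)=-2a^2$ are all different. Section 6 exploits such nonbinary backgrounds.

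**Lemma 3** *(Average Dimension) Let $V_1,\dots,V_M$ be subspaces of an $N$-dimensional space. Let $D$ be a uniformly random set of $s<M$ indices, let $V_D=\sum_{T\in D}V_T$, and let $S$ be a uniformly random index outside $D$. Then*

$$\mathbb E\big[\dim(V_S+V_D)-\dim V_D\big]\le\frac N{s+1}.$$

**Proof:** Call the expectation $e_s$. Enlarging $D$ can only decrease the dimension added by $V_S$, so $e_0\ge e_1\ge\cdots$. Adding the subspaces in random order shows that $e_0+\dots+e_s\le N$. □

## 5 A Lower Bound for Linkage Detection

In the hard functions, most masks carry dense random subfunctions. These conceal everything in a certain subspace of the observations. The Collision Lemma shows that some of the remaining subfunctions fall into that subspace.

**Theorem 4** *(Nonadaptive Lower Bound) Suppose a nonadaptive algorithm of cost $N$ detects order-$j$ linkage with probability $\delta$.*

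*(a) If $k\ge j+3$, then $N\ge(\delta-o(1))\,2^{k-j-3}\binom Lj\log L$.*

*(b) For every $k\ge j$, $N\ge(\delta-o(1))\,2^{k-j}\binom Lj$.*

*Both bounds hold even if $f$ is promised to be integer valued.*

**Proof:** We first prove (a). Fix $0<\eta<1/2$.

*The functions.* Divide the loci into a set $Z$ of size $\kappa=k-j-3$, a set $Y$ of size $n=\lfloor\eta L\rfloor$, and the remainder $X$. Write strings as $(x,y,z)$ accordingly. Below, $S$ and $T$ range over the order-$j$ masks inside $X$. Their number is $M=((1-\eta)^j+o(1))\binom Lj$. Consider

$$f(x,y,z)=[z=z^*]\sum_S\psi_S(x)g_S(y),\qquad g_S\in\mathcal P_3.$$

This function is $k$-bounded. The probe of $S$ equals $[z=z^*]g_S(y)$, so $S$ is a hyperedge if and only if $g_S\neq0$.

Choose $f$ at random as follows, with positive integers $\Lambda$ and $\Gamma$ to be specified.

1. Choose $z^*$ uniformly, and independently choose a uniform set $D$ of $\lfloor(1-\eta)M\rfloor$ masks.
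2. For $T\in D$, choose all Walsh coefficients of $g_T$ of order at most 3 independently and uniformly from $\{1,\dots,\Gamma\}$.
3. For $S\notin D$, choose $a_S,b_S\in Y$ and $\epsilon_S\in\{0,1\}$ independently and uniformly. Set $g_S=\epsilon_S\Lambda(\sigma_{a_S}-\sigma_{b_S})$.

*Hidden masks.* For a set $Q$ of strings, let $E_S:\mathcal P_3\to\mathbb R^Q$ send $g$ to the restriction of $[z=z^*]\psi_S(x)g(y)$ to $Q$. Put

$$W_d=\sum_{T\in D}E_T(\mathcal P_d).$$

Call $S\notin D$ **hidden** if $a_S\ne b_S$ and $E_S(\sigma_{a_S}-\sigma_{b_S})\in W_3$. In that case

$$E_S(\sigma_{a_S}-\sigma_{b_S})=\sum_{T\in D}E_T\gamma_{S,T}\tag{2}$$

for some $\gamma_{S,T}\in\mathcal P_3$. This is a linear system with integer data in the Walsh coefficients of the $\gamma_{S,T}$, so it has a rational solution.

For a given $L$, only finitely many such systems arise over all $Q,z^*,D,S,a_S,b_S$. Fix a rational solution of each, and let $\Lambda$ be a common denominator. By (2), the hidden masks have the same effect on $f|_Q$ as the translation

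$$g_T\ \mapsto\ g_T+\sum_{S\text{ hidden}}\epsilon_S\Lambda\gamma_{S,T}\qquad(T\in D).$$

Translating the coefficients of step 2 by an integer vector $v$ changes their distribution by at most $\|v\|_1/\Gamma$ in total variation. Choose $\Gamma$ so that this is at most $1/L$ for all of the finitely many translations that can occur.

The distribution of $f$ is now fixed and does not depend on $Q$. By averaging, we can fix the random choices of the algorithm so that it succeeds with probability at least $\delta$ over $f$. It then evaluates a fixed set $Q$ with $|Q|\le N$.

Let $H$ be the number of hidden masks. Condition on $z^*$, $D$, all pairs $(a_S,b_S)$, and the bits $\epsilon_S$ of the masks that are not hidden. The remaining bits have $2^H$ equally likely settings, and each requires a different output. Under every setting, the distribution of $f|_Q$ is within $1/L$ of its distribution under the zero setting. So the conditional probability of success is at most $2^{-H}+1/L$, and

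$$\delta\le\mathbb E[2^{-H}]+1/L.\tag{3}$$

*The chance of being hidden.* Fix $z^*$ and $D$. For $S\notin D$ let

$$I=\{p\in\mathcal P_1:E_Sp\in W_1\},\qquad I'=\{p\in\mathcal P_3:E_Sp\in W_3\}.$$

If $E_Sh=\sum_{T\in D}E_Th_T$ with $h,h_T\in\mathcal P_1$, then pointwise multiplication by $q\in\mathcal P_2$ gives $E_S(hq)=\sum_{T\in D}E_T(h_Tq)$. Thus the Collision Lemma applies, with

$$r_S=\dim(\mathcal P_1/I)=\dim(E_S(\mathcal P_1)+W_1)-\dim W_1.$$

Two independent samples from a distribution on at most $2^{r_S}$ classes agree with probability at least $2^{-r_S}$. Hence $S$ is hidden with probability at least $2^{-r_S}-1/n$. Given $z^*$ and $D$, these events are independent.

*Counting dimensions.* All vectors $E_Sg$ are supported on the strings of $Q$ with $z=z^*$. The expected number of these strings is at most $2^{-\kappa}N$. By Lemma 3, the average of $r_S$ over $S\notin D$ has expectation at most $2^{-\kappa}N/((1-\eta)M)$.

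Let $G$ be the event that more than a fraction $1-\eta$ of the masks outside $D$ have $r_S>(1-\eta)\log L$. By Markov's inequality,

$$\Pr(G)\le\frac{2^{-\kappa}N}{(1-\eta)^3M\log L}.$$

If $G$ fails, there are at least $\eta^2M$ masks that are each hidden with probability at least $\theta=L^{\eta-1}-1/n$. The conditional expectation of $2^{-H}$ is then at most $(1-\theta/2)^{\eta^2M}$. This tends to zero, since $\theta M=\Omega(L^\eta)$. Therefore (3) gives $\delta\le\Pr(G)+o(1)$, and so

$$N\ge(\delta-o(1))(1-\eta)^{j+3}\,2^\kappa\binom Lj\log L.$$

Since $\eta$ was arbitrary, (a) follows.

For (b), take $\kappa=k-j$ and $Y=\emptyset$, so that every $g_S$ is a constant. In step 3 set $g_S=\epsilon_S\Lambda$. Now $r_S\in\{0,1\}$, and we call $S$ hidden if $r_S=0$. The proof of (3) is unchanged, with the constant 1 in place of $\sigma_{a_S}-\sigma_{b_S}$. By Lemma 3 and Markov's inequality, $H<\eta^2M$ has probability at most $2^{-\kappa}N/((1-\eta)^2M)$. This quantity is therefore at least $\delta-o(1)$. Since $M=(1-o(1))\binom Lj$ and $\eta$ is arbitrary, (b) follows. □

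## 6 Integer Backgrounds

A nonzero quadratic form rarely vanishes at a random vector whose entries have $\log L$ bits. One such background could replace $\log L$ binary ones, but the black box accepts only binary strings. This section shows that integer backgrounds can be simulated cheaply when many forms are handled together.

Let $q_1,\dots,q_p$ be unknown real quadratic forms on $\mathbb R^n$. A **reading at $y\in\mathbb Z^n$** is a number $\sum_iu_iq_i(y)$, where $u$ is a chosen ternary vector. A **plan** for a list of **targets** $v_1,\dots,v_p\in\mathbb Z^n$ is a list of $N$ readings from which every $q_i(v_i)$ is obtained as a linear combination. Neither the choice of readings nor the combinations may depend on the forms. The plan has **size** $p$ and **rate** $N/p$. It is **binary** if all its readings are at vectors in $\{0,1\}^n$.

**Lemma 5** *(Composition) Suppose a list has a plan of size $p$ with $N$ readings. Suppose that for each vector $y$ at which this plan reads, the constant list $(y,\dots,y)$ has a binary plan of size $p'$ with $N'$ readings. Then the list made of $p'$ copies of the original list has a binary plan with $NN'$ readings. Thus sizes multiply and rates multiply.*

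**Proof:** Divide the $pp'$ forms into $p'$ groups and apply the first plan to each. A given reading of that plan asks for the values of $p'$ forms at one vector $y$. Each of these forms is a ternary combination from one group. The second plan supplies the values with $N'$ binary readings. Since the groups are disjoint, a ternary combination of these $p'$ forms is a ternary combination of the original forms. □

Interpolation calls for fractional coefficients, while readings allow only ternary ones. The next two lemmas remove this obstacle without changing the rate.

**Lemma 6** *(Ternary Square Roots) For every integer $1\le a\le2^h$ there is a ternary $4^h\times4^h$ matrix $A$ with $A^2=aI$.*

**Proof:** Start with the matrix $(1)$. If $A^2=aI$, then

$$\begin{pmatrix}A&A\\A&-A\end{pmatrix}^2=2aI,\qquad\begin{pmatrix}A&I\\I&-A\end{pmatrix}^2=(a+1)I.$$

Following the binary expansion reaches any $a\le2^h$ in at most $2h$ steps. A Kronecker product with an identity matrix brings the dimension up to $4^h$. □

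Call $R$ a **$(b,h)$-set** if it consists of $b$ positive integers, each at most $2^h-b-1$. Put

$$T_b=\{0,-1,\dots,-(b+1)\},\qquad\rho(b,h)=4^{hb(b+2)}.$$

**Lemma 7** *(Ternary Extrapolation) Let $R$ be a $(b,h)$-set, $T=T_b$ and $\rho=\rho(b,h)$. Let $\Delta_R$ and $\Delta_T$ be the block diagonal matrices with blocks $rI_\rho$ for $r\in R$ and $tI_\rho$ for $t\in T$, respectively. There are a ternary matrix $U$ and a rational matrix $\Phi$ such that*

$$\Phi\,\Delta_T^e\,U=\Delta_R^e\qquad(e=0,1,2).$$

**Proof:** Let $C$ be the $(b+2)\times b$ matrix with $C_{tr}=1/(r-t)$. Append the columns $(1)_{t\in T}$ and $(t)_{t\in T}$. The resulting square matrix is invertible. Indeed, a kernel vector gives a rational function $\sum_r\alpha_r/(r-t)+\beta+\gamma t$ with $b+2$ zeros and a numerator of degree at most $b+1$. This function is zero, and so all its coefficients are zero.

Let $\Phi_0$ consist of the first $b$ rows of the inverse. Then $\Phi_0C=I$, and $\Phi_0$ annihilates the two appended columns. For $e\le2$, the quotient $(t^e-r^e)/(r-t)$ is a polynomial in $t$ of degree at most 1. Hence

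$$\Phi_0\operatorname{diag}(t)^e\,C=\operatorname{diag}(r)^e.\tag{4}$$

Regard $\mathbb R^\rho$ as a tensor product of copies of $\mathbb R^{4^h}$, one for each pair $(t,r)$. Since $1\le r-t\le2^h$, Lemma 6 gives a ternary square root of $(r-t)I$. Let $A_{tr}$ act as this root on factor $(t,r)$ and as the identity on the others. These matrices commute and are invertible. Let $F$ and $G$ be block diagonal with blocks

$$F_t=\prod_{r\in R}A_{tr},\qquad G_r=\prod_{t\in T}A_{tr}.$$

Define

$$U=F(C\otimes I_\rho)G,\qquad\Phi=G^{-1}(\Phi_0\otimes I_\rho)F^{-1}.$$

Since $F$ commutes with $\Delta_T$ and $G$ commutes with $\Delta_R$, the required identities follow from (4).

The products $F_t$ and $G_r$ share only the factor $A_{tr}$, and its square cancels the denominator of $C_{tr}$. So block $(t,r)$ of $U$ is

$$\frac{F_tG_r}{r-t}=\prod_{r'\ne r}A_{tr'}\prod_{t'\ne t}A_{t'r}.$$

The matrices on the right act on distinct factors. Their product is a Kronecker product of ternary matrices, and hence is ternary. □

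**Lemma 8** *(Grid) For $\ell=1,\dots,d$, let $R_\ell$ be a $(b_\ell,h_\ell)$-set and $\rho_\ell=\rho(b_\ell,h_\ell)$. Let $y(z_1,\dots,z_d)$ be a vector of multilinear polynomials with integer coefficients. Form the list of vectors $y(r)$ for $r\in\prod_\ell R_\ell$, each repeated $\prod_\ell\rho_\ell$ times. This list has a plan of size $\prod_\ell b_\ell\rho_\ell$ and rate $\prod_\ell(1+2/b_\ell)$ that reads only at vectors $y(t)$ with $t\in\prod_\ell T_{b_\ell}$.*

**Proof:** Let $U$ and $\Phi$ be the Kronecker products of the matrices given by Lemma 7. Each row $\tau$ of $U$ belongs to a point $t_\tau\in\prod_\ell T_{b_\ell}$, and each column $i$ belongs to a point $r_i\in\prod_\ell R_\ell$. We have

$$\Phi\operatorname{diag}(g(t_\tau))\,U=\operatorname{diag}(g(r_i))$$

for every monomial $g$ of degree at most 2 in each variable, and so for every such polynomial.

Take $g(z)=q_i(y(z))$ and look at column $i$. It says that $\Phi$ sends the vector $(U_{\tau i}\,q_i(y(t_\tau)))_\tau$ to $q_i(y(r_i))$ times the $i$th unit vector. Summing over $i$ shows that $\Phi$ sends the readings $\sum_iU_{\tau i}\,q_i(y(t_\tau))$ to the desired values. □

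**Theorem 9** *(Batch Evaluation) Let the entries of $v\in\mathbb Z^n$ have absolute value less than $2^\lambda$, where $\lambda\ge2$ is an integer. The constant list $(v,\dots,v)$ of a suitable length $2^{O(\lambda^4)}$ has a binary plan of rate $2^{O(\log^*\lambda)}$. The size and rate depend only on $\lambda$.*

**Proof:** If $\lambda\le6$, write $v=\sum_cc\,\chi_c$, where $\chi_c$ indicates the entries equal to $c$. There are at most 126 nonzero values of $c$. By polarization, $q(v)$ is a linear combination of the values $q(\chi_c)$ and $q(\chi_c+\chi_{c'})$ with $c\ne c'$. These vectors are binary. After padding, this is a binary plan of size 1 with $126^2$ readings.

If $\lambda\ge7$, write $v=\sum_{\ell=1}^\lambda2^{\ell-1}y_\ell$ with ternary vectors $y_\ell$, and let $y(z)=\sum_\ell z_\ell y_\ell$. For every quadratic form $q$ and every $s\in\{1,\dots,\lambda\}^\lambda$, expansion gives

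$$q(v)=2q(v+y(s))-q(v+2y(s))+2q(y(s)).\tag{5}$$

Apply the Grid Lemma three times, with $R_\ell$ equal to

$$\{2^{\ell-1}+s_\ell\},\qquad\{2^{\ell-1}+2s_\ell\},\qquad\{s_\ell\},$$

where $s_\ell$ runs from 1 to $\lambda$. These are $(\lambda,\lambda)$-sets because $3\lambda+1\le2^{\lambda-1}$.

All three lists are indexed by $s$ and a repetition number with the same range. Use the three plans on the same forms and combine the results by (5). This gives a plan for the constant list of size $(\lambda\rho(\lambda,\lambda))^\lambda=2^{O(\lambda^4)}$ and rate $3(1+2/\lambda)^\lambda<24$.

The plan reads at vectors with entries of absolute value at most $\lambda(\lambda+1)<2^{\lambda'}$, where $\lambda'=\lceil2\log(\lambda+1)\rceil<\lambda$. Induction and the Composition Lemma make it binary. The recursion $\lambda\mapsto\lambda'$ has depth $O(\log^*\lambda)$, and the fourth powers of its terms sum to $O(\lambda^4)$. □

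With $\lambda$ near $\log L$, this plan would need more forms than there are loci. We therefore precede it with a stage that shortens the entries and has only polynomial size.

**Theorem 10** *(Random Integer Backgrounds) There is an absolute constant $c_0$ with the following property. Let $d\ge4$ and $K=2^{d2^d}$. There is a $p\le K^{c_0}$ such that, for every $n$, some random list $v_1,\dots,v_p\in\mathbb Z^n$ satisfies:*

1. *For each $i$, the entries of $v_i$ are independent and uniform on a set of $K$ integers.*
2. *The list always has a binary plan of rate $2^{O(\log^*d)}$.*

**Proof:** Put $B=2^d$. For $\ell=1,\dots,d$ let

$$b_\ell=(d+1-\ell)^2,\qquad h_\ell=d2^\ell,\qquad R_\ell=\{B^{2^\ell-1}+s:1\le s\le b_\ell\}.$$

Since $b_\ell\le B$ and $B\ge16$, every $r\in R_\ell$ satisfies $r+b_\ell+1\le B^{2^\ell}=2^{h_\ell}$. So $R_\ell$ is a $(b_\ell,h_\ell)$-set. Let each entry of $y(z_1,\dots,z_d)$ be an independent random multilinear polynomial, whose $2^d$ coefficients are independent and uniform in $\{0,\dots,B-1\}$.

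Fix $r=(r_1,\dots,r_d)\in\prod_\ell R_\ell$. We claim that a nonzero multilinear polynomial $g(z_1,\dots,z_\ell)$ with integer coefficients of absolute value less than $B$ does not vanish at $r$. This is clear for $\ell=0$. Otherwise write $g=g_0+z_\ell g_1$. If $g_1=0$, use induction. If $g_1\ne0$, induction gives $|r_\ell g_1(r)|\ge r_\ell>B^{2^\ell-1}$, while

$$|g_0(r)|<B\prod_{\ell'<\ell}(1+r_{\ell'})\le B^{2^\ell-1}.$$

This proves the claim. Distinct choices of coefficients therefore give distinct values at $r$, so each entry of $y(r)$ is uniform on a set of $B^{2^d}=K$ integers.

Apply the Grid Lemma. The rate is at most $\exp(\sum_{s\ge1}2/s^2)<27$. The logarithm of the size is

$$\sum_\ell\big(\log b_\ell+2h_\ell b_\ell(b_\ell+2)\big)\le7\sum_\ell h_\ell b_\ell^2\le14\,d2^d\sum_{s\ge1}s^42^{-s}=O(\log K).$$

The readings are at vectors with entries of absolute value less than $B\prod_\ell(b_\ell+2)\le2^{d^2+2d}$. Compose with Theorem 9 for $\lambda=d^2+2d$. This repeats the targets, multiplies the size by $2^{O(d^8)}=K^{O(1)}$, and multiplies the rate by $2^{O(\log^*d)}$. □

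## 7 Detecting Linkage When $k\le j+2$

We first find the **support** of a 3-bounded function $g$ of $L$ bits, that is, the loci on which it depends.

Let $X$ be a block of loci. Write $g$ as a multilinear polynomial in the signs $u_i=(-1)^{x_i}$ for $i\in X$ and in the bits $y$ outside $X$:

$$g(u,y)=\sum_{A\subseteq X,\ |A|\le3}g_A(y)\prod_{i\in A}u_i.$$

Here $g_A$ is $(3-|A|)$-bounded. Let $q_i$ be the quadratic form that agrees with $g_{\{i\}}-g_{\{i\}}(0)$ on binary strings, as in the example of Section 4. Then

$$\tfrac12\big(g(u,y)-g(-u,y)-g(u,0)+g(-u,0)\big)=\sum_{i\in X}u_iq_i(y).\tag{6}$$

Indeed, terms with $|A|$ even cancel when $u$ is negated, and terms with $|A|=3$ cancel because they do not involve $y$. Every ternary vector is the average of two sign vectors. So a binary reading of the forms $q_i$ costs at most eight evaluations of $g$.

For large $L$, let $d\ge4$ be the largest integer for which $K=2^{d2^d}$ satisfies $K^{c_0}\le\sqrt L$. Increasing $d$ by one at most cubes $K$, so $K\ge L^{1/(6c_0)}$. Let $p\le\sqrt L$ be given by Theorem 10. The algorithm is shown in Figure 1. A block with fewer than $p$ loci is padded with zero forms.

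```
BATCH-SUPPORT(g, passes)
begin
    E ← { i : P(g, {i}, 0) ≠ 0 }
    for pass ← 1 to passes do
        cut a random permutation of the loci into ⌈L/p⌉ blocks of size ≤ p
        for each block X do
            draw targets v_i and their binary plan (Theorem 10)
            take the readings of the plan (Equation 6)
            E ← E ∪ { i ∈ X : q_i(v_i) ≠ 0 }
        end for
    end for
    return E
end
```

Figure 1: Finding the support of a 3-bounded function. No evaluated string depends on an earlier value.

### 7.1 Complexity Analysis

**Theorem 11** *(Nonadaptive Upper Bound) If $k\le j+2$, there is a nonadaptive algorithm of cost $L^j2^{O(\log^*L)}$ that detects order-$j$ linkage with probability $1-1/L$ for all large $L$. It never reports a mask that is not a hyperedge.*

**Proof:** Consider BATCH-SUPPORT first. The initial probes cost $L+1$ evaluations. Each pass costs at most $8\lceil L/p\rceil p\,2^{O(\log^*d)}\le L\,2^{O(\log^*L)}$.

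If $g$ does not depend on $i$, then the probe of $\{i\}$ and the form $q_i$ are zero, so $i$ is never reported.

Suppose $g$ depends on $i$. If $\{i\}$ is the only mask containing $i$ with a nonzero Walsh coefficient, the initial probe reports $i$. Otherwise fix $S\ni i$ with $w_S\ne0$ and $|S|\in\{2,3\}$. With probability at least $1-2p/L$, the block $X$ containing $i$ contains no other locus of $S$. In that case

$$g_{\{i\}}=\sum_{T:\,T\cap X=\{i\}}w_T\psi_{T\setminus\{i\}}$$

is not constant, so $q_i\ne0$.

A nonzero polynomial of degree at most 2 vanishes with probability at most $2/K$ when its variables are independent and uniform on a set of $K$ numbers (Schwartz, 1980). Thus one pass misses $i$ with probability at most

$$2L^{-1/2}+2L^{-1/(6c_0)}.$$

Hence $O(j)$ passes reduce this probability to at most $L^{-j-2}$.

Now let $f$ be $k$-bounded. For each mask $S$ of order $j-1$, the function $g=P(f,S,\cdot)$ is 3-bounded and has $L-j+1$ bits. One value of $g$ costs $2^{j-1}$ evaluations of $f$. Run BATCH-SUPPORT on $g$, and report $S\cup\{i\}$ for each locus $i$ returned. By Section 3, every reported mask is a hyperedge. The probability that some hyperedge is missed is at most $\binom Lj(L-j+1)^{-j-2}\le1/L$. There are $\binom L{j-1}$ runs, which gives the stated cost. □

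Combining (1) with Theorems 4 and 11 gives the threshold.

**Corollary 12** *(Threshold) For fixed $1\le j\le k$ and $0<\delta<1$, the least cost of nonadaptive order-$j$ linkage detection is $\Theta(L^j\log L)$ if and only if $k\ge j+3$. In that range, probing from a random population is optimal within a factor $(8\ln2)\,j/\delta+o(1)$, whose limit does not depend on $k$.*

## 8 Adaptive Detection

The restriction to nonadaptive algorithms in Theorem 4(a) cannot be dropped. The following algorithm combines random tests with bisection, as in (Streeter, 2004). The tested sets grow in stages so that most bisections are short.

**Theorem 13** *For every fixed $k\ge j$, an adaptive algorithm of cost $O(L^j)$ detects order-$j$ linkage with probability $1-1/L$ for all large $L$.*

**Proof:** It suffices to find the support of $g=P(f,S,\cdot)$ for each $S$ of order $j-1$. This function is $\kappa$-bounded, where $\kappa=k-j+1$.

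Let $R$ be the set of loci of $g$ not yet reported. In stage $s=0,1,\dots,\lceil\log L\rceil$, perform

$$N_s=\big\lceil2^{\kappa+3}\big(L/2^s+2(j+1)\ln L\big)\big\rceil$$

trials. In a trial, choose a uniform $A\subseteq R$ of size $\min(2^s,|R|)$. Choose a uniform string $x$, and obtain $x'$ by resampling its bits on $A$. If $g(x)\ne g(x')$, bisect a shortest path from $x$ to $x'$. At most $s$ further evaluations find a support locus in $A$, which is reported and removed from $R$. The cost is at most $\sum_sN_s(s+2)=O(L)$.

While $R$ contains at least $L/2^s$ support loci, $A$ contains one with probability at least $1/2$. For such an $A$, the difference $g(x)-g(x')$ is a nonzero $\kappa$-bounded function of the random bits. So the trial finds a locus with probability at least $2^{-\kappa-1}$, whatever happened before.

Suppose stage $s$ begins with at most $2L/2^s$ support loci in $R$, as stage 0 does. It can end with at least $L/2^s$ of them only if at most $L/2^s$ trials succeed. Compare with a binomial variable of mean $\mu=2^{-\kappa-1}N_s\ge4L/2^s+8(j+1)\ln L$. The Chernoff bound shows that this has probability at most $e^{-\mu/8}\le L^{-j-1}$.

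If no stage ends this way, no support locus remains after the last stage. A union bound over the stages and the masks $S$ completes the proof. □

## 9 Conclusions

This paper makes two main contributions. First, when $k\ge j+3$, no nonadaptive algorithm improves on the probing method of Heckendorn and Wright by more than a constant factor in the worst case. This holds even for algorithms that may report false links and may process exact values in any way. Second, when $k\le j+2$, the logarithm can be replaced by $2^{O(\log^*L)}$.

The threshold has an algebraic source. A function of degree two in the background is, up to a constant, a quadratic form, and a quadratic form can be evaluated at integer vectors from its binary values. In degree three, the identity $\sigma_a^2=1$ makes every locus a critical point of one cubic, and $r$ measurements then separate at most $2^r$ classes of loci.

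Both results are asymptotic. The hard functions are dense and have large integer coefficients, so the lower bound does not apply to sparse landscapes, for which better algorithms are known. The algorithm of Section 7 needs exact values and has very large constants, and it is not proposed for practical use. It remains open whether the factor $2^{O(\log^*L)}$ can be made constant for $k=j+1$ and $k=j+2$.
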